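# THE COST OF LOW DELAY IN MINIMAX FIR LOWPASS FILTERS WITH A NARROW TRANSITION BAND

Claude

*Autonomous unpublished manuscript*

**Abstract.** The design of a lowpass FIR filter of order $N$ with prescribed delay $\tau$ is a standard test problem in convex semi-infinite programming. We determine its optimal value asymptotically. Let the transition band have width $2\delta$ and a fixed center, let $w_1,w_2$ be fixed band weights, and put $A=\delta\sqrt{\tau(N-\tau)}$ and $k=2\sqrt{\tau(N-\tau)}/N$. If $A\to\infty$ and $N\delta^2/k\to0$, the minimax error is asymptotic to $(1+k)\sqrt{w_1w_2/(8\pi A)}\,e^{-A}$. If moreover $\tau/N$ has a limit in $(0,1)$ other than $1/2$, every asymptotically optimal filter has an exponentially large gain in the transition band. We also find the exact error exponent when the gain is bounded by a fixed $M>1$, for fixed $\tau/N$, $\delta\to0$, and $N\delta\to\infty$. In that regime, keeping the exponent of a linear-phase filter requires at least $2/\pi$ of its delay, and this constant is sharp.

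**Key words.** convex semi-infinite programming, complex Chebyshev approximation, low-delay filters, entire functions of exponential type

**AMS subject classifications.** 90C34, 30E10, 41A44, 94A12

## 1. Introduction.

A real FIR filter of order $N$ has the frequency response $H(x,s)=\sum_{l=0}^N x_le^{-ils}$, where $x\in\mathbb R^{N+1}$. The minimax lowpass filter with a real delay $\tau\in(0,N)$ solves

$$
(\mathrm P)\qquad \ell^*=\min_x\ \ell(x),\qquad 
\ell(x)=\max\Big\{w_1\max_{s\in\Omega_1}|H(x,s)-e^{-i\tau s}|,\ w_2\max_{s\in\Omega_2}|H(x,s)|\Big\},
$$

where $\Omega_1=[0,\omega-\delta]$ and $\Omega_2=[\omega+\delta,\pi]$. For $\tau=N/2$, the linear-phase case, (P) reduces to real approximation. For other delays it is a complex problem and is solved numerically [2, 8].

Zhang, Wu, and López [16, Example 6] tested their exchange method for convex semi-infinite programming on an instance with $N=159$ and $\tau=55$, and obtained the value $1.2756\times10^{-2}$. We ask what determines this number, and in particular how much accuracy is lost when the delay moves away from $N/2$.

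Throughout, $\omega\in(0,\pi)$ and $w_1,w_2>0$ are fixed, while $(N,\tau,\delta)$ runs through a sequence. We write

$$
\alpha=\frac\tau N,\quad k=2\sqrt{\alpha(1-\alpha)},\quad \sigma=\frac{N\delta}2,\quad A=k\sigma=\delta\sqrt{\tau(N-\tau)},\quad \varepsilon=\frac{e^{-A}}{\sqrt{8\pi A}} .
$$

Sections 2 and 3 use the following hypothesis, which allows $\alpha\to0$.

*Assumption 1.* (i) $A\to\infty$; (ii) $N\delta^2/k\to0$.

The linear-phase case is well understood. Kaiser's empirical length formula [6] was analyzed asymptotically by Shen and Strang [9]. Fuchs [5] found the order of best polynomial approximation to a step on real intervals, and Eremenko and Yuditskii [3, 4] found the exact asymptotics. In particular, the distance from $\operatorname{sgn}t$ to the entire functions of type one on $\{|t|\ge A\}$ is asymptotic to $\sqrt{2/(\pi A)}\,e^{-A}$ [3, Theorem 2]. Their proofs rest on real alternation, which is unavailable when $\tau\neq N/2$. For reduced delay, Konopacki and Mościńska [7] derived an order formula from experiments. We know of no proved formula in that case.

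Our main result is that, under Assumption 1,

$$
\ell^*\sim(1+k)\sqrt{w_1w_2}\;\frac{e^{-A}}{\sqrt{8\pi A}}. \tag{1.1}
$$

Thus the half-length $N/2$ of the linear-phase theory is replaced by the geometric mean of $\tau$ and $N-\tau$. For $k=1$ and unit weights, (1.1) agrees with [3], our step having half the height. For the instance in [16] it gives $1.306\times10^{-2}$.

This modest loss of accuracy comes with a second cost. When $\alpha$ tends to a point of $(0,1)\setminus\{1/2\}$, we show that asymptotically optimal filters have gain of order $A^{-1/2}e^{(1-k)\sigma}$ at $\omega$. We therefore also study (P) with bounded gain. For fixed $\alpha$, $\delta\to0$, and $\sigma\to\infty$, the error exponent then falls from $k\sigma$ to $(\mathbf E(k)-(1-k^2)\mathbf K(k))\sigma$, where $\mathbf K$ and $\mathbf E$ are the complete elliptic integrals.

Several of our tools have precedents. The reduction to an extremal problem for outer functions follows Widom [13]. The unequal roles of the two sides of an arc in complex Chebyshev problems appear in [1, 11, 15]. Lemma 3.2 is a local form of Visser's inequality for the extreme coefficients of a polynomial [12]. The elliptic integral of section 4 occurs in the asymptotics of prolate spheroidal functions [10], and a harmonic majorant for two rays and a segment is used for a different problem in [14].

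Section 2 constructs filters that attain (1.1). Section 3 proves the matching lower bound and computes the gain. Section 4 treats bounded gain, section 5 gives numerical values, and section 6 concludes.

## 2. Filter construction.

Reversing the order of the coefficients interchanges $\tau$ and $N-\tau$ without changing $\ell$ or $|H|$. We therefore assume $\tau\le N/2$ in all proofs. Put $d=\min\{\omega,\pi-\omega\}$ and $\operatorname{sinc}z=(\sin z)/z$. Let $\mathbb C_\pm$ be the open upper and lower half-planes. Let $\chi(z)=1$ for $\operatorname{Re}z>0$ and $\chi(z)=0$ for $\operatorname{Re}z<0$.

An entire function $G$ is called *admissible* if, for some constant $C_G$,

$$
|G(u)|\le C_G\exp\big(\tau(\operatorname{Im}u)^++(N-\tau)(\operatorname{Im}u)^-\big). \tag{2.1}
$$

Every function $u\mapsto e^{i\tau(\omega-u)}H(x,\omega-u)$ is admissible. The next proposition is an approximate converse.

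**Proposition 2.1.** *Let $G$ be admissible, and let $|G(u)-\chi(u)|\le\rho/u^2$ for real $|u|\ge d$. Then there is $x\in\mathbb R^{N+1}$ with*
$$|e^{i\tau s}H(x,s)-G(\omega-s)|\le 8\rho/d^2\qquad\forall s\in[0,\pi].$$

*Proof.* The entire function $P(s)=G(\omega-s)+\overline{G(\omega+\bar s)}-1$ satisfies $P(s)=O(s^{-2})$ and $P(-s)=\overline{P(s)}$ on $\mathbb R$. By (2.1) and the Paley–Wiener theorem, $P(s)=\int \hat P(t)e^{its}dt$, where $\hat P$ is real, continuous, and supported in $[\tau-N,\tau]$. Put $x_l=\hat P(\tau-l)$. Poisson summation gives

$$e^{i\tau s}H(x,s)=\sum_{j\in\mathbb Z}e^{-2\pi ij\tau}P(s+2\pi j).$$

For $s\in[0,\pi]$ we have $|P(s)-G(\omega-s)|\le\rho/d^2$, and $|P(s+2\pi j)|\le2\rho/(jd)^2$ for $j\ne0$. Summing these bounds proves the claim. □

For the rest of this section and in section 3, Assumption 1 is in force. It implies $\delta A/\alpha\to0$. Define

$$
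\lambda=\frac{\tau}{N-\tau},\quad c=\frac{\delta}{2\sqrt\lambda}=\frac A{2\tau},\quad \zeta^*=\frac\lambda\zeta,\quad J(\zeta)=\zeta+\zeta^*,\quad \Theta(\zeta)=\exp\Big(\frac{iA}2\Big(\zeta-\frac1\zeta\Big)\Big).
$$

We use the following facts.

- We have $c\le\delta/\alpha\to0$.
- The map $u=cJ(\zeta)$ sends each of $\mathbb C_\pm$ conformally onto the complement of $\{u\in\mathbb R:|u|\ge\delta\}$. It sends $\mathbb R\setminus\{0\}$ onto this set and preserves signs.
- We have $-\ln|\Theta(\zeta)|=\frac A2(1+|\zeta|^{-2})\operatorname{Im}\zeta$ and $\Theta(ie^r)=e^{-A\cosh r}$.
- An entire $G$ is admissible if and only if $G(cJ(\zeta))\Theta(\zeta)$ is bounded in $\mathbb C_+$. Indeed, $-\ln|\Theta|$ exceeds the exponent in (2.1) by $\frac A2(1+\lambda)\operatorname{Im}\zeta/\max\{|\zeta|^2,\lambda\}$, which is bounded in $\zeta$.
- For a fixed continuous $\varphi$ of at most exponential growth, Laplace's method gives

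$$\int_{\mathbb R}e^{-A\cosh r}\varphi(r)\,dr=4\pi\varepsilon\,(\varphi(0)+o(1)). \tag{2.2}$$

It suffices to prove (1.1) along subsequences on which $\lambda\to\lambda_0\in[0,1]$. We fix such a subsequence. Let $W=w_1$ on $(0,\infty)$ and $W=w_2$ on $(-\infty,0)$. With $e^{\pi\gamma}=w_2/w_1$ and $0\le\arg\zeta\le\pi$, set

$$
Y(\zeta)=\frac{\zeta^{i\gamma}\,(\zeta+i\lambda_0)^2}{w_1(1+\lambda_0)(\zeta+i\sqrt{\lambda_0})^2},\qquad 
p(\zeta)=\frac{\zeta^2+\lambda_0^2}{(1+\lambda_0)(\zeta^2+\lambda_0)} .
$$

Both $Y$ and $1/Y$ are bounded in $\mathbb C_+$, and $W|Y|=p$ on $\mathbb R\setminus\{0\}$. If $\lambda_0=0$, then $p=1$. If $\lambda_0>0$, then

$$
p(\zeta)+p(\lambda_0/\zeta)=1,\qquad \frac1{(1+\zeta^2)p(\zeta)}=\frac1{1+\zeta^2}+\frac{\lambda_0}{\lambda_0^2+\zeta^2}. \tag{2.3}
$$

Since $k=2\sqrt\lambda/(1+\lambda)$,

$$\kappa_0:=1/|Y(i)|=\lim\,(1+k)\sqrt{w_1w_2}.$$

**Proposition 2.2.** *We have $\limsup\ell^*/\varepsilon\le\kappa_0$.*

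*Proof.* Fix $\eta>0$. The constants below may depend on $\eta$.

*Step 1: a rational amplitude.* Let $q(\zeta)=\zeta^2(\zeta+i\eta)^{-2}(1-i\eta\zeta)^{-2}$. Then $|q|\le1$ on $\mathbb R$, and $q$ vanishes at $0$ and $\infty$, the only possible boundary discontinuities of $Y$.

Transfer $Y$ to the unit disk by $(\zeta-i)/(\zeta+i)$, dilate slightly, and take a long Taylor polynomial. This gives a rational $\tilde Y$ with no pole other than $-i$ and no zero in $\overline{\mathbb C}_+\cup\{\infty\}$, such that $\tilde Y(i)=Y(i)$ and $W|q||\tilde Y-Y|\le\eta$ on $\mathbb R$. Put

$$f=(\zeta+i)\,q\tilde Y,\qquad V=f/(\zeta-i).$$

Then $|f(i)|=2(1+\eta)^{-4}/\kappa_0$. On $\mathbb R$ we have $W|V|\le p+\eta$ and $|V|\le C\min\{\zeta^2,\zeta^{-2}\}$. Hence, uniformly for real $\zeta\ne0$,

$$
W\big(|V(\zeta)|+|V(\zeta^*)|\big)\le1+2\eta+o(1),\qquad |V(\zeta)|+|V(\zeta^*)|\le \frac{C}{1+J(\zeta)^2}. \tag{2.4}
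$$

For $\lambda_0>0$, the first inequality follows from (2.3) and the uniform continuity of $V$ in $\ln|\zeta|$. For $\lambda_0=0$, it follows from $\min\{|\zeta|,|\zeta^*|\}\le\sqrt\lambda$.

*Step 2: a meromorphic approximant.* Off the positive imaginary axis define

$$
I(\zeta)=\frac1{2\pi i}\int_0^{i\infty}\frac{\Theta(\xi)\,d\xi}{f(\xi)(\xi-\zeta)},\qquad T=\frac{fI}{\Theta}.
$$

Rotating the ray by $\pi/4$ away from $\zeta$ shows that $I$ is bounded in $\zeta$. For $\operatorname{Im}\zeta\le0$ we have

$$\Big|\frac{\zeta-i}{ie^r-\zeta}+1\Big|\le|1-e^{-r}|.$$

Therefore (2.2) yields

$$
T(\zeta)=-(1+o(1))\frac{2\varepsilon}{f(i)}\,\frac{V(\zeta)}{\Theta(\zeta)}\qquad\text{uniformly for }\operatorname{Im}\zeta\le0. \tag{2.5}
$$

By the Plemelj formula, the left boundary value of $T$ on the ray exceeds the right one by $1$. Thus $\chi+T$ is holomorphic in $\mathbb C_+$. It follows that $\chi(\zeta)+T(\zeta)+T(\zeta^*)$ is meromorphic in $\mathbb C\setminus\{0\}$. Being invariant under $\zeta\mapsto\zeta^*$, it equals $U(J(\zeta))$ for a meromorphic function $U$ on $\mathbb C$. The poles of $U$ lie among the points $J(\xi_j)$, where $\xi_j\in\mathbb C_-$ are the poles of $f$.

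*Step 3: removal of the poles.* Put

$$
R(z)=\sum_j\operatorname*{Res}_{\xi=\xi_j}\ T(\xi)\,\frac{\operatorname{sinc}(z-J(\xi))}{z-J(\xi)}\,J'(\xi).
$$

The function $(\operatorname{sinc}z-1)/z$ is entire, and $U(J(\xi))-T(\xi)$ is holomorphic at each $\xi_j$. So $R$ has the same principal parts as $U$, and $F=U-R$ is entire.

For large $|z|$ we have $R(z)=O(e^{|\operatorname{Im}z|})$. Also, $fI$ is bounded near $0$ and $\infty$, and $|\Theta(\zeta^*)|\ge1$ for $\zeta\in\mathbb C_+$. Consequently $F(J(\zeta))\Theta(\zeta)$ is bounded in $\mathbb C_+$ once $A\ge2$. This means that $G(u)=F(u/c)$ is admissible.

Write the residues as integrals over fixed small circles in $\mathbb C_-$. On these circles $T=o(\varepsilon)$ by (2.5). For real $\zeta$ we also have there

$$|J(\zeta)-J(\xi)|=\frac{|\xi-\zeta||\xi-\zeta^*|}{|\xi|}\ge \frac{1+|J(\zeta)|}C .$$

Hence $|R(J(\zeta))|\le o(\varepsilon)/(1+J(\zeta)^2)$. Together with (2.4) and (2.5), this gives, for real $|u|\ge\delta$,

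$$
W(u)|G(u)-\chi(u)|\le\kappa_0\varepsilon(1+\eta)^4(1+2\eta+o(1)),\qquad |G(u)-\chi(u)|\le C\varepsilon c^2/u^2 .
$$

Apply Proposition 2.1 with $\rho=C\varepsilon c^2=o(\varepsilon)$, and then let $\eta\to0$. □

## 3. Error analysis.

We now prove that the construction is asymptotically optimal. Consider any sequence of filters with $\ell(x)\le(\kappa+o(1))\varepsilon$, where $\kappa<\infty$. We first localize the error near $\omega$.

The polynomial $\sum x_lz^l$ is eventually bounded by $2$ on the unit circle outside two arcs of total length $4\delta$. These arcs have harmonic measure at most $4/(3\pi)<1/2$ at every point of $|z|=1-3\delta$. If $M_0=\max\{2,\max_s|H(x,s)|\}$, it follows that $M_0\le(1-3\delta)^{-N}(2M_0)^{1/2}$. Thus $M_0\le2e^{8N\delta}$ for small $\delta$.

Let $m=\lceil10N\delta\rceil$, and put

$$\psi(u)=\operatorname{sinc}^m(eu/d),\qquad G(u)=\psi(u)\,e^{i\tau(\omega-u)}H(x,\omega-u).$$

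On $\mathbb R$ we have $|\psi|\le1$. For real $|u|\ge d$ we have $(M_0+1)|\psi(u)|\le3e^{-2N\delta}=o(\varepsilon)$. Therefore

$$W|G-\chi\psi|\le(\kappa+o(1))\varepsilon\qquad\text{for real }|u|\ge\delta. \tag{3.1}$$

The type of $\psi$ is $t=em/d=O(N\delta)$, so $At/\tau=O(\delta A/\alpha)\to0$. In the proofs of this section we form $\lambda,c,A,\sigma,J,\Theta$ with $\tau+t$ and $N+2t$ in place of $\tau$ and $N$. This changes $A$ and $\sigma$ by $o(1)$, leaves $\lambda_0$ unchanged, and preserves (2.2). Both $G$ and $\psi$ are now admissible, and $tc\to0$.

On $\mathbb R$ define

$$v(\zeta)=\varepsilon^{-1}\big(G(cJ(\zeta))-\chi(\zeta)\psi(cJ(\zeta))\big)\Theta(\zeta).$$

By (3.1), after passing to a subsequence, $v\to v_\infty$ weak\* in $L^\infty(\mathbb R)$, with $W|v_\infty|\le\kappa$. Let $\mathcal T$ be the set of functions that are holomorphic in $\mathbb C_+$, continuous up to $\mathbb R\setminus\{0\}$, and $O(1/(1+|\zeta|^2))$. Two lemmas describe the limit.

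**Lemma 3.1.** *For every $g\in\mathcal T$, we have $\int_{\mathbb R}v_\infty g\,d\zeta=-4\pi i\,g(i)$.*

*Proof.* By Cauchy's theorem, the term containing $G$ contributes nothing to $\int vg$. In the other term we rotate $(0,\infty)$ onto the positive imaginary axis. This gives

$$
\int_{\mathbb R} vg\,d\zeta=-4\pi i\int_{\mathbb R} g(ie^r)\,d\mu(r),\qquad d\mu=\frac{\psi(cJ(ie^r))\,e^{-A\cosh r}e^r}{4\pi\varepsilon}\,dr. \tag{3.2}
$$

Here $1\le\psi(cJ(ie^r))\le e^{2tc\cosh r}$, and $tc\to0$. Apply (2.2) with $A$ and with $A-2tc$. It follows that $\mu$ has mass $1+o(1)$ and converges weakly to the unit mass at $0$. □

**Lemma 3.2.** *If $\lambda_0>0$, then $W(\zeta)\big(|v_\infty(\zeta)|+|v_\infty(\lambda_0/\zeta)|\big)\le\kappa$ almost everywhere.*

*Proof.* Let

$$B(\zeta)=\frac{\Theta(\zeta)}{\Theta(\zeta^*)}=\exp\Big(\frac{iA(1+\lambda)}{2\lambda}(\zeta-\zeta^*)\Big).$$

Then $|B|=1$ on $\mathbb R\setminus\{0\}$. In $\mathbb C_+$ we have $|B|\le1$ and $B\to0$ pointwise, and on the positive imaginary axis $|B|\le e^{-2A}$. We claim that

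$$B^j\to0\quad\text{and}\quad vB^j\to0\quad\text{weak* for each } j\ge1. \tag{3.3}$$

The functions $\varphi_a=1/((\zeta-a)(\zeta+i))$, with $a$ off both coordinate axes, span a dense subspace of $L^1(\mathbb R)$. Indeed, if $X\in L^\infty$ annihilates them, then the Cauchy integral of $X/(\zeta+i)\in L^2$ vanishes in both half-planes, so $X=0$.

Put $B_a=B(a)$ for $a\in\mathbb C_+$ and $B_a=0$ otherwise. The function $g=(B^j-B_a^j)\varphi_a$ belongs to $\mathcal T$ and tends to zero uniformly on the positive imaginary axis. Hence $\int g=0$, and $\int vg\to0$ by (3.2). Since $B_a\to0$, this proves (3.3).

On $\mathbb R$ we have $v(\zeta^*)=v(\zeta)/B(\zeta)$ and $B(\zeta^*)=1/B(\zeta)$. Because $\lambda\to\lambda_0>0$, the substitution $\zeta\mapsto\zeta^*$ is compatible with weak\* limits. Thus $vB^{-1}\to v_\infty(\lambda_0/\zeta)$, and $vB^{-j}\to0$ for $j\ge2$.

The Fejér kernel $\Phi_n(z)=\sum_{|j|<n}(1-|j|/n)z^j$ is nonnegative on $|z|=1$. For fixed $n$ and $|z|=1$ we therefore have $W|v\,\Phi_n(zB)|\le(\kappa+o(1))\Phi_n(zB)$. Passing to weak\* limits gives

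$$W\big|v_\infty(\zeta)+(1-1/n)\,\bar z\,v_\infty(\lambda_0/\zeta)\big|\le\kappa\quad\text{a.e.}$$

Let $n\to\infty$, and let $z$ run through a countable dense subset of the circle. □

**Theorem 3.1.** *Under Assumption 1,*
$$\ell^*\sim(1+k)\sqrt{w_1w_2}\;\frac{e^{-A}}{\sqrt{8\pi A}}.$$

*Proof.* Take optimal filters and a subsequence on which $\ell^*/\varepsilon\to\kappa$. Proposition 2.2 gives $\kappa\le\kappa_0$. Apply Lemma 3.1 to $h=1/((\zeta+i)^2Y)\in\mathcal T$. Since $|h(i)|=\kappa_0/4$,

$$
\pi\kappa_0=\Big|\int_{\mathbb R}v_\infty h\,d\zeta\Big|\le\int_{\mathbb R}\frac{W|v_\infty|}{(1+\zeta^2)p}\,d\zeta\le\pi\kappa. \tag{3.4}
$$

For $\lambda_0=0$, the last inequality holds because $p=1$. For $\lambda_0>0$, (2.3) shows that the measure $d\zeta/((1+\zeta^2)p)$ has mass $2\pi$ and is invariant under $\zeta\mapsto\lambda_0/\zeta$. We symmetrize the integral and use Lemma 3.2. Thus $\kappa=\kappa_0$. □

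The case of equality in (3.4) determines the response in the transition band.

**Theorem 3.2.** *Let Assumption 1 hold, and let $\alpha$ tend to a limit in $(0,1)\setminus\{1/2\}$. Every sequence of filters with $\ell(x)\sim\ell^*$ satisfies*
$$|H(x,\omega)|\sim\frac{(1+k)^{5/2}}{4\sqrt{1-k}}\cdot\frac{e^{(1-k)\sigma}}{\sqrt{8\pi A}}.$$

*Proof.* Here $0<\lambda_0<1$ and $\kappa=\kappa_0$. By Lemma 3.1, the function $X=v_\infty\,(\zeta-i)/(\zeta+i)$ annihilates $\mathcal T$, so $X\in H^\infty(\mathbb C_+)$.

Equality in (3.4) forces $v_\infty h=X/((1+\zeta^2)Y)$ to take its values on a single ray. The bounded holomorphic function $X/Y$ is therefore constant, and (3.4) shows that its modulus is $\kappa_0$.

Put $\zeta_c=i\sqrt\lambda$ and $\zeta_0=i\sqrt{\lambda_0}$. Then $J(\zeta_c)=0$ and $\Theta(\zeta_c)=e^{-\sigma}$. Let

$$g(\zeta)=\frac{\zeta-i}{(\zeta+i)^2(\zeta-\zeta_c)}.$$

These functions converge in $L^1(\mathbb R)$, so $\int vg\to2\pi iX(\zeta_0)/(\zeta_0+i)$. On the other hand, the residue theorem gives

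$$
\int_{\mathbb R} vg\,d\zeta=\frac{2\pi i\,G(0)e^{-\sigma}}{\varepsilon}\,\frac{\zeta_c-i}{(\zeta_c+i)^2}-\frac1\varepsilon\int_0^\infty\psi(cJ(\zeta))\,\Theta g\,d\zeta .
$$

Move the last path to the positive imaginary axis, with a fixed small detour to the right of $\zeta_0$. Since $\lambda_0<1$, the integrand on the detour is $O(e^{-(1+c_1)A})$ for some $c_1>0$. On the rest of the path $g$ is uniformly bounded, and it is uniformly $O(|\zeta-i|)$ near $i$. As $\mu$ concentrates at $r=0$, the last term is $o(1)$. Hence

$$
\frac{|H(x,\omega)|\,e^{-\sigma}}{\varepsilon}\to\frac{|Y(\zeta_0)|}{|Y(i)|}\cdot\frac{1+\sqrt{\lambda_0}}{1-\sqrt{\lambda_0}}
=\frac{(1+\sqrt{\lambda_0})^4}{4(1+\lambda_0)^2}\cdot\frac{1+\sqrt{\lambda_0}}{1-\sqrt{\lambda_0}} .
$$

The limit does not depend on the subsequence. The identities $\lim(1\pm k)=(1\pm\sqrt{\lambda_0})^2/(1+\lambda_0)$ finish the proof. □

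*Remark 3.1.* Let $N_0$ be an integer nearest to $2\sqrt{\tau(N-\tau)}$. Under Assumption 1, Theorem 3.1 shows that $\ell^*$ is asymptotic to $(1+k)/2$ times the optimal linear-phase error of order $N_0$. This factor lies between $1/2$ and $1$. Up to rounding, the matching orders are related by

$$N=\tau+\frac{N_0^2}{4\tau}.$$

For example, halving the delay from $N_0/2$ to $N_0/4$ takes 25% more coefficients.

## 4. Filters with bounded gain.

Fix $M>1$, and let $\ell^*_M$ be the optimal value of (P) under the additional constraints $|H(x,s)|\le M$, $s\in[0,\pi]$. In this section Assumption 1 is replaced by the following conditions: $\alpha$ is fixed, $\delta\to0$, and $\sigma\to\infty$. Put $\beta=|1-2\alpha|=\sqrt{1-k^2}$ and

$$\Lambda(b)=\int_b^1\sqrt{\frac{t^2-b^2}{1-t^2}}\,dt,\qquad 0\le b<1 .$$

The function $\Lambda$ is continuous and decreasing, with $\Lambda(0)=1$. The substitution $t^2=1-k^2\sin^2\theta$ gives

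$$
\Lambda(\beta)=\int_0^{\pi/2}\frac{k^2\cos^2\theta\,d\theta}{\sqrt{1-k^2\sin^2\theta}}=\mathbf E(k)-(1-k^2)\mathbf K(k).
$$

For $k<1$ the integrand is smaller than $k\cos\theta$, so $\Lambda(\beta)<k$.

We use the variable $z=t+iy=(\omega-s)/\delta$. For $\alpha\le1/2$, admissibility now reads

$$|F(z)|\le C_F\,e^{\sigma(|y|-\beta y)}. \tag{4.1}$$

For $0<b<1$, let $r_b(z)=\sqrt{(z^2-b^2)/(z^2-1)}$, with the principal root in $\mathbb C_+$. Define $g_b(z)=\operatorname{Im}\int_0^zr_b(\xi)\,d\xi$ for $y\ge0$, and $g_b(\bar z)=g_b(z)$. The function $g_b$ has the following properties.

- It is even and uniformly continuous, and $g_b-|y|$ is bounded.
- On $\mathbb R$ it equals $0$ for $|t|\le b$, is negative for $|t|>b$, and equals $-\Lambda(b)$ for $|t|\ge1$.
- It is harmonic off $S_b=\{t\in\mathbb R:|t|\le b\text{ or }|t|\ge1\}$, and $\partial_yg_b=\operatorname{Re}r_b$ in $\mathbb C_+$.

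Its Riesz measure is thus $d\nu=\pi^{-1}r_b(t)\,dt$ on $S_b$, and

$$g_b(z)=\int_0^\infty\ln|1-z^2/t^2|\,d\nu(t). \tag{4.2}$$

Indeed, the right side minus the left side is harmonic, even, zero at $0$, and bounded above by $O(1+|z|)$. It therefore vanishes.

**Lemma 4.1.** *Fix $b,\eta\in(0,1)$ and $a_0\in(0,b/4)$, and put $\sigma_1=(1-\eta)\sigma$. There is a fixed integer $q$ such that, for large $\sigma$, some entire $Q$ and some $a\in[a_0,2a_0]$ satisfy, uniformly in $z$,*

$$
\begin{aligned}
|Q(z)|&\le e^{o(\sigma)}(1+|z|)^{q}\,e^{\sigma_1g_b(z)}&&\text{for all }z,\\
|Q(z)|&\ge e^{-o(\sigma)}(1+|z|)^{-q}\,e^{\sigma_1g_b(z)}&&\text{for }\operatorname{Re}z=\pm a .
\end{aligned}
$$

*Proof.* Let $t_j$ be the least point with $\sigma_1\nu([0,t_j])=j$, and put $Q(z)=\prod_{j\ge1}(1-z^2/t_j^2)$. The fractional part $\Delta(t)$ of $\sigma_1\nu([0,t])$ is at most $\min\{1,C\sigma t\}$. By (4.2) and integration by parts, for $|\operatorname{Im}z|\ge1/\sigma$,

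$$
\big|\ln|Q(z)|-\sigma_1g_b(z)\big|\le\int_0^\infty\Delta(t)\Big|\frac1{t-z}+\frac1{t+z}-\frac2t\Big|\,dt\le C\ln(2+\sigma|z|).
$$

For the last step, estimate the three terms separately on $(0,2|z|)$, and bound their sum by $C|z|^2/t^3$ beyond. This proves both inequalities for $|y|\ge1/\sigma$.

All zeros of $Q$ are real, so $|Q(t+iy)|$ increases with $|y|$. Since $g_b$ is uniformly continuous, the upper bound extends to $|y|<1/\sigma$.

Choose $a\in[a_0,2a_0]$ midway between two consecutive zeros. The zeros in $[-b,b]$ are at least $\pi/\sigma$ apart, and there are $O(\sigma t)$ zeros in $[-t,t]$. Hence $\sum_{j,\pm}(a\pm t_j)^{-2}=O(\sigma^2)$, which gives $|Q(a+i/\sigma)|\le C|Q(a)|$. The lower bound therefore extends to $|y|<1/\sigma$ as well. □

**Theorem 4.1.** *Fix $M>1$ and $\alpha\in(0,1)$, and let $\tau=\alpha N$. If $\delta\to0$ and $N\delta\to\infty$, then*
$$-\ln\ell^*_M\sim\frac{N\delta}2\big(\mathbf E(k)-(1-k^2)\mathbf K(k)\big),$$
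*where the last factor is $1$ for $k=1$.*

*Proof.* (a) *The exponent is attained.* Fix $b\in(\beta,1)$ and $\eta\in(0,1)$. On the positive imaginary axis $r_b\ge b>\beta$, and $r_b\to1$ at infinity. So there are $a_0\in(0,b/4)$ and $c_1>0$ with

$$g_b(z)-\beta y\ge c_1|y|\qquad\text{for }|\operatorname{Re}z|\le2a_0 .$$

Take $Q,a,q$ from Lemma 4.1, and set $\Phi(z)=Q(z)e^{i\beta\sigma_1z}\operatorname{sinc}^{q+2}z$. For large $\sigma$, the function $\Phi$ satisfies (4.1), and

$$
|\Phi(t)|\le\frac{e^{\sigma_1g_b(t)+o(\sigma)}}{1+t^2}\quad(t\in\mathbb R),\qquad
|\Phi(\pm a+iy)|\ge\frac{e^{c_1\sigma_1|y|-o(\sigma)}}{(1+|y|)^{q}}. \tag{4.3}
$$

Let $m=\lfloor c_2\sigma\rfloor$, where $0<2c_2<\min\{1-\beta,\,c_1(1-\eta)\}$, and define

$$F_0(z)=\int_{-\infty}^z\operatorname{sinc}^{2m}\xi\,d\xi\Big/\int_{\mathbb R}\operatorname{sinc}^{2m}\xi\,d\xi .$$

Then $F_0$ satisfies (4.1), and $0\le F_0\le1$ on $\mathbb R$. For $|\operatorname{Re}z|\ge a_0$, the quantity $e^{-|y|}|\operatorname{sinc}z|$ is bounded both by $1/|z|$ and by a constant smaller than $1$. The denominator of $F_0$ has order $m^{-1/2}$. Integrating horizontally, we obtain $c_3>0$ such that

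$$|F_0-\chi|\le e^{-c_3\sigma+2m|y|}\qquad\text{on }\operatorname{Re}z=\pm a. \tag{4.4}$$

Let $P$ equal $F_0$ in the strip $|\operatorname{Re}z|<a$ and $\chi$ outside it. With both lines oriented upward, put

$$
F(z)=P(z)+\frac{\Phi(z)}{2\pi i}\left(\int_{\operatorname{Re}\xi=-a}\frac{F_0(\xi)\,d\xi}{\Phi(\xi)(\xi-z)}+\int_{\operatorname{Re}\xi=a}\frac{(1-F_0(\xi))\,d\xi}{\Phi(\xi)(\xi-z)}\right).
$$

The jumps cancel, so $F$ is entire. Let $D(z)$ be the distance from $z$ to the two lines. By (4.3) and (4.4),

$$|F(z)-P(z)|\le e^{-c_3\sigma+o(\sigma)}\,|\Phi(z)|/D(z). \tag{4.5}$$

The means of $\ln(1+1/D)$ over unit disks are uniformly bounded. The submean inequality for $\ln|F|$ therefore shows that $F$ satisfies (4.1).

At real points with $D\ge\sigma^{-2}$, (4.3) and (4.5) give $|F|\le1+o(1)$. Bernstein's inequality $\sup_{\mathbb R}|F'|\le2\sigma\sup_{\mathbb R}|F|$ extends this bound to all of $\mathbb R$. For real $|t|\ge1$ and large $\sigma$, the same estimates give $|F(t)-\chi(t)|\le e^{-\sigma_1\Lambda(b)}/t^2$.

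Apply Proposition 2.1 to $G(u)=F(u/\delta)$. It yields filters with gain at most $1+o(1)$ and error $O(e^{-(1-\eta)\sigma\Lambda(b)})$. Letting $\eta\to0$ and $b\downarrow\beta$, we get $\liminf(-\sigma^{-1}\ln\ell_M^*)\ge\Lambda(\beta)$.

(b) *The exponent cannot be exceeded.* First let $\beta>0$. Suppose that, along a subsequence, there are feasible filters with $\ell(x)\le e^{-\sigma L}$, where $L>\Lambda(\beta)$. Choose $b\in(0,\beta)$ with $\Lambda(b)<L$.

The function $F(z)=e^{i\tau s}H(x,s)$ satisfies (4.1) with $C_F=M$. Put $h=1/\lceil\sigma\rceil$ and

$$U(z)=\sigma^{-1}\ln|F(z+h)-F(z)|+\beta y-g_b(z).$$

Then $U$ is subharmonic and bounded above in $\mathbb C\setminus S_b$. On $S_b$ we have $U\le O(1/\sigma)$, except on

$$\{1\le|t|\le1+h\}\cup\{|t|\ge d/\delta-h\},$$

where $U\le1+O(1/\sigma)$. This exceptional set shrinks to $\{-1,1,\infty\}$, so its harmonic measure tends to zero. Hence $U\le o(1)$ locally uniformly in $\mathbb C\setminus S_b$.

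We have $|r_b|\le b<\beta$ on $[-b,b]$, so $\partial_yg_b<\beta$ just above a slightly larger interval. Outside that interval, $g_b$ is bounded above on $\mathbb R$ by a negative constant. We can therefore fix $y_0\in(0,\min\{1,L/2\})$ such that $g_b(t+iy_0)<\beta y_0$ for all $|t|\le2$.

It follows that $F(z+h)-F(z)$ is exponentially small on this horizontal segment. Adding $4/h$ such differences gives

$$F(2+iy_0)-F(-2+iy_0)\to0. \tag{4.6}$$

However, $(F-1)e^{i\sigma z}$ is bounded by $M+1$ in $\mathbb C_+$ and is $O(e^{-\sigma L})$ on $[1,3]$. This interval has harmonic measure at least $1/2$ at $2+iy_0$. Thus $|F(2+iy_0)-1|\le Ce^{\sigma(y_0-L/2)}\to0$. In the same way $F(-2+iy_0)\to0$, which contradicts (4.6).

If $\beta=0$, then (4.1) also holds with $(\sigma/(1-\beta'),\beta')$ in place of $(\sigma,0)$, for any $\beta'\in(0,1)$. The argument above bounds the exponent by $\Lambda(\beta')/(1-\beta')$, which tends to $1$ as $\beta'\to0$. □

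*Remark 4.1.* Let $\alpha\le1/2$. Since $(t+\beta)/(1+t)\le1$,

$$\sigma\Lambda(\beta)\le\sigma\int_\beta^1\sqrt{\frac{t-\beta}{1-t}}\,dt=\frac\pi2\,\tau\delta,$$

and the ratio of the two sides tends to $1$ as $\alpha\to0$. An optimal linear-phase filter with delay $\tau_0$ has exponent $\tau_0\delta$. Thus, in the regime of Theorem 4.1, matching that exponent with bounded gain requires $\tau\ge(2/\pi-o(1))\tau_0$, however large the fixed ratio $N/\tau$ is. The constant $2/\pi$ cannot be improved.

## 5. Numerical illustration.

Example 6 of [16] has $N=159$, $\tau=55$, $\delta=0.015\pi$, $w_1=1$, and $w_2=5$. Thus $A=3.564$ and $k=0.951$. Formula (1.1) gives $1.306\times10^{-2}$, within 2.5% of the reported value $1.2756\times10^{-2}$. By contrast, the linear-phase formula gives $1.09\times10^{-2}$ for the same order and $4.15\times10^{-2}$ for the same delay. This comparison is only an illustration, because Theorem 3.1 provides no error bound for finite parameters.

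Table 1 compares the limiting error exponents.

**Table 1.** *Error exponents divided by $N\delta/2$.*

| $\tau/N$ | 0.5 | 0.4 | 0.3 | 0.2 | 0.1 |
|---|---|---|---|---|---|
| Unrestricted gain, $k$ | 1 | 0.98 | 0.92 | 0.80 | 0.60 |
| Bounded gain, $\Lambda(\beta)$ | 1 | 0.93 | 0.77 | 0.56 | 0.30 |
| Linear phase of order $2\tau$ | 1 | 0.80 | 0.60 | 0.40 | 0.20 |

## 6. Concluding remarks.

For narrow transition bands satisfying Assumption 1, the optimal value of (P) is governed by the geometric mean of $\tau$ and $N-\tau$. At a fixed noncentral delay ratio, attaining this value forces an exponentially large gain, and bounding the gain strictly lowers the exponent.

Formula (1.1) also supplies a scale for the stopping tolerance of an exchange method. In the squared formulation of [16], tolerance $\eta$ guarantees $\ell(x)^2\le(\ell^*)^2+\eta$, so $\eta$ should be small compared with the square of (1.1).

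We have not treated a transition band of fixed width, where [4] suggests an oscillating prefactor. For bounded gain we have determined only the exponent, and the prefactor remains open.
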